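# Distance-Enhanced Message Passing in Near-Linear Time: One Table for All Distance-Decay Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-enhanced graph neural network multiplies node features by a dense matrix whose entries are a learned function of pairwise distances. We ask whether the distances can be compressed once, before this function is learned, so that the layer stays accurate on every input. We prove that they can. For any undirected graph with $n$ nodes and $e$ edges of positive length, we build a table of $\tilde O(n/\epsilon^2)$ shortest-path distances in $\tilde O(e/\epsilon^2)$ time. With high probability, and simultaneously for all nonincreasing $\phi\ge0$, the table approximates the degree-normalized kernel $\phi(\mathrm{dist}(u,v))$ within $\epsilon$ in operator norm. Each product then takes $\tilde O(n/\epsilon^3)$ time. The table size is optimal up to logarithmic factors. A similar table handles every Lipschitz activation of every linear combination of adjacency powers, including the polynomial layer of SDE-GNN. By contrast, low-rank compression of that layer needs rank $\Omega(n)$ even at polynomial order two.

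## 1 Introduction

Pairwise distances let graph neural networks (GNNs) detect structure that ordinary message passing misses. Common choices are shortest-path distances (Li et al., 2020; Ying et al., 2021) and powers of a normalized adjacency matrix (Ma et al., 2023). Both can produce $n^2$ nonzero features on a sparse graph.

SDE-GNN (Anonymous) addresses this cost by computing the linear part of its layer exactly and passing the nonlinear part through a truncated SVD. The SVD is computed once and reused throughout training. Its accuracy is assessed by experiment, while the accompanying theorems concern uncompressed features. This suggests a question:

*Can one near-linear preprocessing step preserve a distance-enhanced layer for all parameter values and all inputs?*

Both quantifiers matter. After training, the parameters and hidden features depend on the compression, so a guarantee for inputs fixed in advance does not apply. The natural requirement is small error in operator norm, uniformly over the parameters.

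Two standard approaches run into obstacles. Low rank fails, as we prove below. Independent entry sampling needs the distances of about $n$ unrelated pairs, which no known algorithm computes in near-linear time. Distances to a shared set of landmarks are cheap, but their usual unbiased estimator can have very large operator norm. We show that such shared samples nevertheless suffice, if they are decoded by a regularized regression at each scale. Our contributions are:

- **Shortest-path features.** One near-linear table approximates all distance-decay kernels on an arbitrary graph (Theorem 1). To our knowledge, no near-linear-time operator-norm approximation was known even for the single kernel $\mathbf 1[\mathrm{dist}\le r]$ with general $r$.
- **Adjacency-power features.** One table serves all mappings $\sigma(w^\top d_{u,v})$ with Lipschitz $\sigma$. Its cost does not depend on the polynomial order (Theorem 2).
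- **Lower bounds.** The size in Theorem 1 is nearly optimal, and a graph filter plus a low-rank matrix cannot achieve Theorem 2 (Theorem 3).

## 2 Related Works

The closest work is the all-distances sketch of E. Cohen (1997; 2015). It estimates $\sum_v\phi(\mathrm{dist}(u,v))h_v$ at all nodes in near-linear time, for a signal $h$ chosen independently of the sketch. Our shortest-path table is a variant of this sketch and of the landmark hierarchy of Thorup & Zwick (2005). What is new is that it can be decoded into a linear operator that is accurate on all signals.

Fast products with shortest-path kernels are known for trees and graphs of bounded genus (Choromanski et al., 2022; 2024; 2026). Hellervik et al. (2026) evaluate a multiscale scheme on random positive signals and report that ordinary Nyström approximation fails for steep kernels. Sparsifiers for Euclidean kernels (Alman et al., 2020) rely on cheap access to individual entries.

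For adjacency powers, Cheng et al. (2015) sparsify nonnegative linear combinations in the stronger Laplacian sense, and graph random features estimate linear combinations without bias (Reid et al., 2024). These guarantees do not pass through an entrywise nonlinearity, although applying one after sparsification is used in practice (Qiu et al., 2019).

Our decoder is a regularized skeleton decomposition, related to that of Chiu & Demanet (2013). Its analysis uses ridge leverage sampling (Alaoui & Mahoney, 2015; M. Cohen et al., 2017). Our main addition is a decomposition of distance kernels into blocks whose skeletons are sparse and can be found before the kernel is known.

Table 1: Near-linear methods for distance-enhanced layers.

| Method | Graphs | Mappings | Guarantee |
|---|---|---|---|
| All-distances sketches | all | distance decay | a fixed input |
| Cheng et al. (2015) | all | nonnegative linear in adjacency powers | Laplacian form |
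| SDE-GNN | all | polynomial in $w^\top d_{u,v}$ | empirical |
| Theorem 1 | all | all distance decays at once | operator norm |
| Theorem 2 | all unweighted | all Lipschitz $\sigma(w^\top d_{u,v})$ at once | operator norm |

## 3 Methodology

Section 3.1 defines the layers and Section 3.2 describes their compression, which Algorithm 1 summarizes.

---

**Algorithm 1** Message passing from a landmark table.

▽ Once per graph

1. Cover the relevant node pairs by polylogarithmically many patterns $(\Omega,a,b)$.
2. For each pattern, draw independent row and column samplers $\Pi_r,\Pi_c$.
3. Store the distance features of the pairs of $\Omega$ that lie in a sampled row or column.

▽ Once per mapping

4. Write the suitably normalized layer as a weighted sum of flat blocks $M$.
5. Read $C=M\Pi_c$, $R=\Pi_rM$ and $W=\Pi_rC$ from the table.

▽ For each input $h$

6. Return the weighted sum of the vectors $C\,q(W^\top W+\eta^2I)\,W^\top Rh$.

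---

### 3.1 Distance-Enhanced Layers

**Conventions.** Graphs are simple and undirected, with no isolated nodes. We write $\|\cdot\|$ for the Euclidean and operator norms. The notation $\tilde O$ hides polylogarithmic factors in $n$, $k$ and $1/\epsilon$. Arithmetic operations and evaluations of the mapping have unit cost. A layer sends $H$ to $K f_m(H)$, where $f_m$ acts on each row, so the task is to approximate $K$.

**Shortest-path features.** Let $\rho(u,v)$ be the shortest-path distance under positive edge lengths. For a function $f$, put $(K_f)_{uv}=f(\rho(u,v))$, with entry $0$ for disconnected pairs. A *profile* is a nonincreasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)>0$. Let $N_\phi=\mathrm{diag}(K_\phi\mathbf 1)$. The normalized kernel $N_\phi^{-1/2}K_\phi N_\phi^{-1/2}$ is symmetric and similar to a stochastic matrix, so its norm is $1$.

**Adjacency-power features.** For an unweighted graph with degrees $D_u$, let $\tilde A=D^{-1/2}AD^{-1/2}$. For $k\ge1$, put
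$$d_{u,v}=(\tilde A^0_{uv},\dots,\tilde A^k_{uv}),\qquad (K_f)_{uv}=f(d_{u,v}).$$
Call $f$ *admissible* if $f(0)=0$ and $|f(z)-f(z')|\le\|z-z'\|_\infty$.

### 3.2 Efficient Implementation

**Why averaging fails.** Take $K=\mathbf 1\mathbf 1^\top/n$ and a uniformly random set $S$ of $p$ landmarks. The unbiased estimator $\mathbf 1\mathbf 1_S^\top/p$ has norm $\sqrt{n/p}$. Moreover, every matrix supported on the rows and columns of $S$ has error at least $1-p/n$. The decoder must therefore infer entries that it has not seen.

**Flat blocks.** A *pattern* consists of $\Omega\subseteq V\times V$ and positive masses $a_u,b_v$ such that
$$\sum_{v:(u,v)\in\Omega}b_v\le1\ \text{ for all }u,\qquad \sum_{u:(u,v)\in\Omega}a_u\le1\ \text{ for all }v.$$
A matrix $M$ is *flat* for the pattern if it vanishes outside $\Omega$ and $|M_{uv}|\le\sqrt{a_ub_v}$. Then
$$\|M_{u,:}\|^2\le a_u,\qquad \|M_{:,v}\|^2\le b_v,\qquad \|M\|\le1.\tag{1}$$
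The last bound follows by applying Cauchy–Schwarz to $\sum_\Omega(|x_u|\sqrt{b_v})(|y_v|\sqrt{a_u})$.

Distance kernels split into flat blocks. Suppose the balls of radius $\rho(u,v)$ around $u$ and $v$ contain $s$ and $t$ nodes. For *every* profile, the normalized entry at $(u,v)$ is then at most $1/\sqrt{st}$. Grouping pairs by the approximate values of $s$ and $t$ gives patterns that do not depend on the profile.

**Landmarks and decoding.** A *sampler* with masses $a$ and integer parameter $p$ makes each node $u$ a landmark independently, with probability $\pi_u=\min(1,pa_u)$. We identify it with the diagonal matrix $\Pi$ that has entry $\pi_u^{-1/2}$ at landmarks and $0$ elsewhere. The sampler $\Pi_r$ uses masses $a$, and $\Pi_c$ uses masses $b$.

For $0<\eta\le1$, Chebyshev iteration gives a polynomial $q$ of degree $O(\eta^{-1}\log(2/\eta))$ with $|q(x)-1/x|\le\eta/30$ on $[\eta^2,5]$. A block is decoded as
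$$\hat M=C\,q(W^\top W+\eta^2I)\,W^\top R.\tag{2}$$

**Time complexity analysis.** With high probability, $C$, $W$ and $R$ each have at most $2np$ nonzero entries (Lemma 1). Thus (2) and its transpose can be applied in $\tilde O(np/\eta)$ time, although $\hat M$ may be dense or have rank $n$.

## 4 Theoretical Analysis

Throughout, $0<\epsilon<1$. All proofs are in Appendix A.

**Theorem 1.** *Let $G$ have positive edge lengths.*

*(a) Given only $G$ and $\epsilon$, one can build a table of $\tilde O(n/\epsilon^2)$ numbers in $\tilde O(e/\epsilon^2)$ time such that the following holds with probability at least $1-1/n$. For every profile $\phi$, the table yields in $\tilde O(n/\epsilon^2)$ time a linear operator $\hat K_\phi$ with*
$$\big\|N_\phi^{-1/2}(\hat K_\phi-K_\phi)N_\phi^{-1/2}\big\|\le\epsilon.$$

*(b) Suppose a profile $\phi$ and a function $f$ with $|f|\le\phi$ are given in advance. With the same time, size and probability, one obtains an operator with $\|\hat K_f-K_f\|\le\epsilon\|K_\phi\|$.*

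*In both cases, the operator and its transpose can be applied in $\tilde O(n/\epsilon^3)$ time.*

**Remark 1.** The bounds do not depend on the degrees, the diameter or the range of $\phi$. Part (a) covers profiles learned using the table itself. Consider $T$ normalized layers whose maps $f_m$ are $1$-Lipschitz and fix $0$. By induction, the output changes by at most $((1+\epsilon)^T-1)\|H\|_F$, for all parameters and all inputs $H$.

**Remark 2.** With $f=\phi=\mathbf 1_{[0,r]}$, part (b) approximates the adjacency matrix of the graph power $G^r$, with loops. After symmetrization, it preserves every eigenvalue up to $\epsilon\|K_\phi\|$. For $r=2$ and $\epsilon=1/(3n^2)$, the value $\mathbf 1^\top\hat K_\phi\mathbf 1$ decides whether the diameter is at most $2$. A total running time of $e^{2-\Omega(1)}\epsilon^{-o(1)}$ would therefore refute the Strong Exponential Time Hypothesis (Roditty & Vassilevska Williams, 2013).

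**Theorem 2.** *Let $G$ be unweighted and $\beta\ge1$. In expected time $\tilde O(ek^4\beta/\epsilon^3)$, one can build a table of $\tilde O(nk^2\beta/\epsilon^2)$ feature vectors with the following properties.*

*(a) Fix any family of at most $2^\beta$ admissible mappings. With probability at least $1-1/n$, the table yields for every $f$ in the family an operator with $\|\hat K_f-K_f\|\le\epsilon$.*

*(b) For a suitable $\beta=\tilde O(k/\epsilon)$, the same holds simultaneously for all $f(z)=\sigma(w^\top z)$ with $\|w\|_1\le1$, $\sigma(0)=0$ and $\sigma$ $1$-Lipschitz on $[-1,1]$.*

*Each operator is formed in one pass over the table and applied in $\tilde O(nk^3\beta/\epsilon^3)$ time.*

**Remark 3.** Part (a) covers any admissible mapping described by $\beta$ bits, such as a quantized MLP. After rescaling, part (b) covers ReLU and the polynomials of SDE-GNN of every order. The error scales with the Lipschitz constant.

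**Theorem 3.** *(a) Let $\epsilon\le1/5$ and $n\ge\epsilon^{-2}$. Any encoding that determines the normalized kernel of $\mathbf 1_{[0,1]}$ within $\epsilon$ in operator norm uses $\Omega(n/\epsilon^2)$ bits on some unweighted graph with at most $n$ nodes.*

*(b) For every even $n\ge6$, there is a connected $n$-node graph of maximum degree $3$ whose entrywise square $\tilde A^{\odot2}$ satisfies*
$$\|\tilde A^{\odot2}-g(\tilde A)-Q\|>1/50$$
*for every polynomial $g$ and every matrix $Q$ of rank less than $n/6$.*

**Remark 4.** The compressed layer of SDE-GNN has the form $g(\tilde A)+Q$, where the rank of $Q$ is at most the reduced dimension. By part (b), no choice of basis or coefficients makes it accurate on all graphs in sublinear dimension.

## 5 Conclusion

Shortest-path and adjacency-power layers can be compressed before training, in near-linear time, with small operator-norm error on every graph. Both split into a few flat blocks, and each block can be recovered from sparse landmark rows and columns. For distance-decay kernels, the resulting table has nearly optimal size.

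## A Proofs of Theorems

We begin with four lemmas. We often use that $|X|\le Y$ entrywise implies $\|X\|\le\|Y\|$.

**Lemma 1.** *Let $\Pi$ be a sampler with masses $a$ and parameter $p$. Let $Z$ be a fixed matrix with $m$ columns whose rows satisfy $\|z_u\|^2\le ca_u$, and let $\lambda>0$. Except with probability $2m\exp(-p\lambda/(10c))$,*
$$\tfrac12(Z^\top Z+\lambda I)\preceq Z^\top\Pi^2Z+\lambda I\preceq\tfrac32(Z^\top Z+\lambda I).$$
*In particular, let $S$ have total mass at most $1$. Except with probability $2\exp(-p/10)$, we have $\sum_{u\in S}a_u\Pi_{uu}^2\le2$, and $S$ contains at most $2p$ landmarks.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). For independent, centered, symmetric $m\times m$ matrices with $\|X_u\|\le\alpha$ and $\|\sum\mathbb EX_u^2\|\le v$, it states that
$$\Pr\Big[\big\|\textstyle\sum X_u\big\|\ge t\Big]\le2m\exp\big(-t^2/(2v+2\alpha t/3)\big).$$
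Put $y_u=(Z^\top Z+\lambda I)^{-1/2}z_u$, $X_u=(\Pi_{uu}^2-1)y_uy_u^\top$ and $\alpha=c/(p\lambda)$. If $\pi_u=1$, then $X_u=0$. Otherwise $\|X_u\|\le\|y_u\|^2/\pi_u\le\alpha$. Also $\sum\mathbb EX_u^2\preceq\alpha\sum y_uy_u^\top\preceq\alpha I$. Taking $t=1/2$ proves the first claim.

For the second claim, use the single column $z_u=\sqrt{a_u}\mathbf 1_S(u)$ with $c=\lambda=1$. Each landmark contributes $a_u/\pi_u\ge1/p$ to the sum. ∎

**Lemma 2.** *Let $0<\eta\le1$, and let $M,M'$ be fixed matrices that are flat for the same pattern, with $\|M-M'\|\le\eta$. Put $C=M\Pi_c$, $W=\Pi_rC$ and $R=\Pi_rM'$. Except with probability $8n\exp(-p\eta^2/90)$, the operator (2) satisfies $\|\hat M-M\|\le9\eta$.*

*Proof.* Put $\lambda=\eta^2$.

*Columns.* Apply Lemma 1 to $\Pi_c$, once with $Z=M^\top$ and once for each row of $\Omega$. This gives
$$MM^\top\preceq2(CC^\top+\lambda I),\qquad \|C\|^2+\lambda\le3,\qquad \|C_{u,:}\|^2\le2a_u.$$
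Define $X=C^\top(CC^\top+\lambda I)^{-1}M$. Since $\|(CC^\top+\lambda I)^{-1/2}M\|\le\sqrt2$, we have
$$\|X\|\le\sqrt2,\qquad \|M-CX\|=\lambda\|(CC^\top+\lambda I)^{-1}M\|\le\sqrt2\,\eta.$$
The residual $E=M'-CX$ therefore satisfies
$$\|E\|\le(1+\sqrt2)\eta,\qquad \|E_{u,:}\|\le\sqrt{a_u}+\sqrt{2a_u}\,\|X\|\le3\sqrt{a_u}.$$

*Rows.* Condition on $\Pi_c$, which fixes $C$ and $E$. Apply Lemma 1 to $\Pi_r$ with $(Z,c)=(C,2)$ and $(Z,c)=(E,9)$. For $Y=W^\top W+\lambda I$, we obtain
$$C^\top C\preceq2Y,\qquad \lambda I\preceq Y\preceq\tfrac92I,\qquad \|\Pi_rE\|^2\le\tfrac32\|E\|^2+\tfrac\lambda2\le(3.1\eta)^2.$$
All the failure probabilities so far sum to at most $8n\exp(-p\eta^2/90)$.

*Decoding.* From $R=WX+\Pi_rE$ we get
$$CY^{-1}W^\top R-CX=CY^{-1/2}\big(Y^{-1/2}W^\top\Pi_rE-\lambda Y^{-1/2}X\big).$$
Here $\|CY^{-1/2}\|\le\sqrt2$, $\|Y^{-1/2}W^\top\|\le1$ and $\|Y^{-1/2}\|\le1/\eta$. Hence
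$$\|CY^{-1}W^\top R-M\|\le\sqrt2(3.1+\sqrt2)\eta+\sqrt2\,\eta<8\eta.$$
Finally, $\|C\|\le\sqrt3$, $\|W\|\le\sqrt{4.5}$ and $\|R\|\le7$, and the product of these bounds is below $30$. Replacing $Y^{-1}$ by $q(Y)$ thus adds at most $\eta$. ∎

**Nearest landmarks.** The next two lemmas use a standard routine that finds the $j$ nearest landmarks of every node in $\tilde O(je)$ time, with ties broken by index. Run Dijkstra's algorithm from all landmarks together, and let each node accept and forward only its first $j$ distinct sources. This is correct because a landmark among the first $j$ for $u$ is also among the first $j$ for every node on a shortest path from it to $u$.

Write $B(u,r)=\{v:\rho(u,v)\le r\}$. The following lemma is a form of the size estimation of E. Cohen (1997).

**Lemma 3.** *Let $\mu$ be positive node weights with $\max\mu/\min\mu\le n^{O(\log n)}$. In $\tilde O(e)$ time, one can compute nondecreasing step functions $\nu_u$ such that, except with probability $n^{-c}$ for any chosen constant $c$,*
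$$\mu(B(u,r))\le\nu_u(r)\le12\mu(B(u,r))\quad\text{for all }u\text{ and }r\ge0.$$
*The values of $\nu_u$ are powers of two in $[\min\mu,12\mu(V)]$, and its jumps occur at distances from $u$.*

*Proof.* For each power of two $s$ in this range, draw a sampler with masses $\mu_v/s$ and parameter $p_0=O(\log n)$. Put $\hat\mu_s(B)=\sum_{v\in B}\mu_v\Pi_{vv}^2$. Lemma 1 with one column and $\lambda=1/4$ gives
$$\tfrac12\mu(B)-\tfrac s8\le\hat\mu_s(B)\le\tfrac32\mu(B)+\tfrac s8.$$
By a union bound, this holds for all $s$ and all of the at most $n^2$ balls.

Let $\nu_u(r)$ be the least $s$ with $\hat\mu_s(B(u,r))\le3s/8$. This test implies $\mu(B)\le s$, and it succeeds whenever $s\ge6\mu(B)$. The stated bounds follow, and $\nu_u$ is nondecreasing because each $\hat\mu_s$ is monotone. Every landmark contributes at least $s/p_0$, so the $p_0$ nearest landmarks decide the test for all $r$. ∎

For a profile $\phi$, define $\mathrm{est}_\phi(\mu)_u=\sum_r\phi(r)\Delta\nu_u(r)$, where $\Delta\nu_u(r)$ is the jump at $r$ and $\Delta\nu_u(0)=\nu_u(0)$. This vector is computable in $\tilde O(n)$ time. Summation by parts writes $(K_\phi\mu)_u$ as a nonnegative combination of the weights $\mu(B(u,r))$. It writes $\mathrm{est}_\phi(\mu)_u$ as the same combination of the values $\nu_u(r)$. Together with the monotonicity of $\phi$, this gives
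$$K_\phi\mu\le\mathrm{est}_\phi(\mu)\le12K_\phi\mu,\qquad \mathrm{est}_\phi(\mu)_u\ge\phi(r)\nu_u(r).\tag{3}$$

**Lemma 4.** *Let $1\le\mu_v\le2\sqrt n$, and condition on the success of Lemma 3. Let $J=O(\log^2n)$ count the pairs of powers of two in its range. Given $p$, one can build a table of size $\tilde O(np)$ in $\tilde O(ep)$ time with the following property.*

*Fix $0<\eta\le1$, a profile $\phi$ and a function $f$ with $|f|\le\phi$. Put $N=\mathrm{diag}((K_\phi\mu)_u/\mu_u)$. Except with probability $12nJ\exp(-p\eta^2/90)$, the table yields an operator with*
$$\|N^{-1/2}(\hat K_f-K_f)N^{-1/2}\|\le108J\eta.$$
*The operator is formed in $\tilde O(np)$ time and applied in $\tilde O(np/\eta)$ time. It depends on $f$ and $\phi$ only through their values at distances that occur in $G$.*

*Proof.* Partition the connected pairs into the $J$ sets
$$\Omega_{st}=\{(u,v):\nu_u(\rho(u,v))=s,\ \nu_v(\rho(u,v))=t\}.$$
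Give $\Omega_{st}$ the masses $a_u=\mu_u/t$ and $b_v=\mu_v/s$. Its row $u$ lies in
$$S_{u,s}=\{v:\rho(u,v)<\infty,\ \nu_u(\rho(u,v))\le s\}.$$
This set is empty or is a ball around $u$ of weight at most $s$. Likewise, column $v$ lies in $S_{v,t}$. Hence $(\Omega_{st},a,b)$ is a pattern.

For each pattern, draw $\Pi_r$ and $\Pi_c$. For each node, store its $2p$ nearest landmarks of each kind, with their distances. Also store $\mu$ and the functions $\nu_u$.

By Lemma 1, every $S_{u,s}$ contains at most $2p$ column landmarks and every $S_{v,t}$ contains at most $2p$ row landmarks, except with probability $4n\exp(-p/10)$ per pattern. Since these sets are balls, all their landmarks are stored. The table thus contains every pair of $\Omega_{st}$ in a sampled row or column, and membership in $\Omega_{st}$ can be tested using $\nu$.

Put $\hat N=\mathrm{diag}(\mathrm{est}_\phi(\mu)_u/\mu_u)$. By (3), $N\preceq\hat N\preceq12N$. Also by (3), each $(u,v)\in\Omega_{st}$ satisfies
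$$\frac{|f(\rho(u,v))|}{\sqrt{\hat N_{uu}\hat N_{vv}}}\le\sqrt{\frac{\mu_u\mu_v}{st}}=\sqrt{a_ub_v}.$$
So the restriction $M_{st}$ of $\hat N^{-1/2}K_f\hat N^{-1/2}$ to $\Omega_{st}$ is flat. Apply Lemma 2 with $M=M'=M_{st}$, and set
$$\hat K_f=\hat N^{1/2}\Big(\sum_{s,t}\hat M_{st}\Big)\hat N^{1/2}.$$
The error normalized by $\hat N$ is at most $9J\eta$. Normalizing by $N$ loses a factor of at most $12$. ∎

### A.1 Proof of Theorem 1

**Part (a).** We use Lemma 4 with $\mu=\mathbf 1$ and a chaining argument over the binary digits of $\phi$. Set
$$h=\lceil\log_2(4n/\epsilon)\rceil,\qquad j_*=\lceil\log_2(4/\epsilon)\rceil,\qquad \eta=\epsilon/(864J),$$
$$p=\big\lceil90\eta^{-2}\big((h+1)\ln(n^2+1)+\ln(48n^2J)\big)\big\rceil=\tilde O(\epsilon^{-2}).$$
None of these parameters depends on $\phi$.

Rescale so that $\phi(0)=1$, which gives $N_\phi\succeq I$. If $\phi(r)<2^{-h}$, put $\phi_j(r)=0$. Otherwise choose $i$ with $2^{-i}\le\phi(r)<2^{1-i}$, and let $\phi_j(r)$ be $\phi(r)$ rounded down to a multiple of $2^{-i-j}$. Each $\phi_j$ is a profile and determines $\phi_0,\dots,\phi_{j-1}$.

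Put $g_0=\phi_0$ and $g_j=2^j(\phi_j-\phi_{j-1})$. Then $0\le g_j\le\phi_0\le\phi$, and
$$0\le\phi-\sum_{j=0}^{j_*}2^{-j}g_j\le2^{-j_*}\phi+2^{-h}.$$
After normalization by $N_\phi$, the kernel of this remainder has norm at most $2^{-j_*}+n2^{-h}\le\epsilon/2$.

The nonzero values of $\phi_j$ lie in a fixed set of size at most $(h+1)2^j$, and at most $n^2$ distances occur in $G$. On these distances, $\phi_j$ is determined by the number of distances at which it reaches each value. So there are at most $(n^2+1)^{(h+1)2^j}$ distinct pairs $(g_j,\phi_0)$.

Apply Lemma 4 to all these pairs with $\eta_j=2^{j/2}\eta$, which is at most $1$ for $j\le j_*$. The total failure probability is at most
$$\sum_{j\ge0}(n^2+1)^{(h+1)2^j}\,12nJ\exp(-2^jp\eta^2/90)\le12nJ\sum_{j\ge0}(48n^2J)^{-2^j}\le\frac1{2n}.$$
Lemma 3 contributes at most another $1/(2n)$.

Define $\hat K_\phi=\sum_{j\le j_*}2^{-j}\hat K_{g_j}$. Since $N_{\phi_0}\preceq N_\phi$, its normalized error is at most
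$$\frac\epsilon2+108J\eta\sum_{j\ge0}2^{-j/2}\le\frac\epsilon2+432J\eta=\epsilon.$$
The size and time bounds follow from Lemma 4.

**Part (b).** Rescale so that $\phi(0)=1$, and put $\Lambda=\|K_\phi\|\in[1,n]$. We first find weights with $K_\phi\mu\le48\Lambda\mu$.

Let $T=\lceil\log_2n\rceil$. For each power of two $\Gamma\in[1,2n]$, compute
$$y^0=\mathbf 1,\qquad y^{i+1}=\frac{\mathrm{est}_\phi(y^i)}{24\Gamma},\qquad \mu=\sum_{i<T}y^i,$$
with a fresh call to Lemma 3 at each step. The ratio of largest to smallest entry grows by a factor of at most $12n$ per step, so the lemma applies. All calls succeed except with probability $1/(4n)$.

Choose the least $\Gamma$ for which $y^T\le\mathbf 1$ and $\mu\le2\sqrt n\,\mathbf 1$. If $\Gamma\ge\Lambda$, then (3) gives $\|y^i\|\le2^{-i}\sqrt n$, so both conditions hold. The chosen $\Gamma$ is therefore at most $2\Lambda$, and
$$K_\phi\mu\le24\Gamma\sum_{i=1}^Ty^i\le24\Gamma\mu\le48\Lambda\mu.$$
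For these weights, the matrix $N$ of Lemma 4 has norm at most $48\Lambda$. Apply that lemma with $\eta=\epsilon/(48\cdot108J)$ and $p=\lceil90\eta^{-2}\ln(48n^2J)\rceil$. This gives $\|\hat K_f-K_f\|\le\epsilon\Lambda$ with the required probability. ∎

### A.2 Proof of Theorem 2

**Part (a).** Set
$$\kappa=k+1,\quad L=\lceil\log_2(4e/\epsilon)\rceil,\quad \eta=\frac{\epsilon}{20\kappa L},\quad p=\lceil90\eta^{-2}\ln(12n^2L\,2^\beta)\rceil.$$
Let $P=D^{-1}A$, $s_{uv}=\sqrt{D_uD_v}$ and $x_{uv}=d_{u,v}/s_{uv}$. Coordinate $i$ of $x_{uv}$ equals $P^i_{uv}/D_v$. Hence
$$x_{uv}=x_{vu}\in[0,1]^\kappa,\qquad \sum_uD_u(x_{uv})_i=1.\tag{4}$$

*Flat blocks.* For $1\le\ell\le L$, put $\theta=2^{-\ell}$ and
$$\Phi^\ell_{uv}(x)=\frac1\kappa\Big[f\big(s_{uv}(x-\theta\mathbf 1)_+\big)-f\big(s_{uv}(x-2\theta\mathbf 1)_+\big)\Big].$$
This function vanishes on $[0,\theta]^\kappa$ and is bounded by $\theta s_{uv}/\kappa$. It is $(2s_{uv}/\kappa)$-Lipschitz in $\|\cdot\|_\infty$.

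Let $\Omega_\ell=\{(u,v):\|x_{uv}\|_\infty>\theta\}$ and $a_u=b_u=\theta D_u/\kappa$. By (4) this is a pattern, and the symmetric matrix $F_\ell=(\Phi^\ell_{uv}(x_{uv}))$ is flat for it. The sum $\kappa\sum_\ell F_\ell$ telescopes to the matrix with entries $f(s_{uv}(x_{uv}-2^{-L}\mathbf 1)_+)$. Since the matrix $(s_{uv})$ has norm $2e$,
$$\Big\|K_f-\kappa\sum_\ell F_\ell\Big\|\le2e\,2^{-L}\le\epsilon/2.$$

*Computing the table.* We use the truncated walks of Spielman & Teng (2004). Put $\tau=\eta\theta/(4\kappa)$. For a node $v$, start from $\mathbf 1_{\{v\}}/D_v$ and multiply by $P$ a total of $k$ times. Initially and after each product, set the entries below $\tau$ to zero. Let $\tilde x_{uv}\in\mathbb R^\kappa$ collect the successive values at $u$. These vectors are defined deterministically for every $v$, but we compute them only for landmarks.

Since $P$ is row-stochastic, induction gives
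$$0\le\tilde x_{uv}\le x_{uv},\qquad \|x_{uv}-\tilde x_{uv}\|_\infty\le\kappa\tau=\eta\theta/4.$$
By (4), the support of each truncated vector has total degree at most $1/\tau$. One landmark therefore costs $O(\kappa/\tau)$. Each sampler selects at most $2ep\theta/\kappa$ landmarks in expectation, so a level costs $O(ep\kappa/\eta)$.

Store the computed vectors with $\|\tilde x_{uv}\|_\infty>\theta$. Their pairs lie in $\Omega_\ell$. By Lemma 1, there are at most $4np$ of them per level, except with probability $4n\exp(-p/10)$. We declare failure if there are more.

*Accuracy.* Put $M_\ell=(\Phi^\ell_{uv}(\tilde x_{uv}))$. The matrices $M_\ell$, $M_\ell^\top$ and $(2/\eta)(M_\ell-F_\ell)$ are all flat for $\Omega_\ell$. By (1), $\|M_\ell-F_\ell\|\le\eta/2$, and hence $\|M_\ell-M_\ell^\top\|\le\eta$.

The table supplies the sampled columns of $M_\ell$ and the sampled rows of $M_\ell^\top$. Lemma 2 with $M'=M_\ell^\top$ gives $\|\hat M_\ell-F_\ell\|\le10\eta$. Thus $\hat K_f=\kappa\sum_\ell\hat M_\ell$ has error at most $\epsilon/2+10\kappa L\eta=\epsilon$. Over all levels and mappings, the failure probability is at most
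$$12nL\,2^\beta\exp(-p\eta^2/90)\le1/n.$$
Substituting $p$ and $\eta$ gives the stated costs.

**Part (b).** Put $\gamma=\epsilon/(8\kappa)$. Round each coordinate of $w$ toward zero to a multiple of $\gamma$, obtaining $w'$. Extend $\sigma$ by constants outside $[-1,1]$. Interpolate it linearly at $0$ and at $\pm(\gamma/n)(1+\gamma)^j$ for $j\ge0$, stopping at the first knots outside $[-1,1]$. Round the slopes toward zero to multiples of $\gamma$, keeping the value $0$ at the origin. Call the result $\sigma'$, and take it to be constant beyond the last knots. Then
$$|\sigma(t)-\sigma'(t)|\le2\gamma|t|+\gamma/n\qquad(|t|\le1).$$
The mapping $f'(z)=\sigma'(w'^\top z)$ is admissible and belongs to a fixed family of size $2^{\tilde O(k/\epsilon)}$. Since $\|d_{u,v}\|_\infty\le1$, we have entrywise
$$|K_f-K_{f'}|\le3\gamma\sum_{i=0}^k\tilde A^i+\frac\gamma n\mathbf 1\mathbf 1^\top.$$
Hence $\|K_f-K_{f'}\|\le4\kappa\gamma=\epsilon/2$. Apply part (a) to this family with accuracy $\epsilon/2$, and output $\hat K_{f'}$. ∎

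### A.3 Proof of Theorem 3

**Part (a).** We use a packing argument of the kind used for graph sketches (Carlson et al., 2019). Let $s=\lfloor1/(25\epsilon^2)\rfloor$. The Gilbert–Varshamov bound gives $2^{\Omega(s^2)}$ matrices $X\in\{0,1\}^{s\times s}$ at pairwise Hamming distance at least $s^2/4$. With $\bar X=\mathbf 1\mathbf 1^\top-X$, the biadjacency matrix
$$\begin{pmatrix}X&\bar X\\ \bar X&X\end{pmatrix}$$
defines an $s$-regular graph on $4s$ nodes. For $X\ne X'$, the adjacency matrices differ in norm by
$$2\|X-X'\|\ge2\|X-X'\|_F/\sqrt s\ge\sqrt s.$$

Take all labeled disjoint unions of $\lfloor n/(4s)\rfloor$ such graphs. There are $2^{\Omega(ns)}$ of them. Their normalized kernels $(A+I)/(s+1)$ are at pairwise distance at least $\sqrt s/(s+1)\ge1/(2\sqrt s)>2\epsilon$. They therefore need distinct encodings.

**Part (b).** Attach a leaf to each node of a cycle of length $n/2$, and let $Z$ be the adjacency matrix of the cycle. Then
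$$\tilde A=\begin{pmatrix}Z/3&I/\sqrt3\\ I/\sqrt3&0\end{pmatrix},\qquad K:=\tilde A^{\odot2}=\begin{pmatrix}Z/9&I/3\\ I/3&0\end{pmatrix}.$$
Their commutator is
$$[K,\tilde A]=\gamma\begin{pmatrix}0&-Z\\ Z&0\end{pmatrix},\qquad \gamma=\frac{1-1/\sqrt3}9>\frac1{25}.$$
The squared eigenvalues of $Z$ have mean $2$ and maximum $4$, so at least a third of them are at least $1$. Hence $[K,\tilde A]$ has at least $n/3$ singular values of size at least $\gamma$.

Let $E=K-g(\tilde A)-Q$. Then $[E,\tilde A]=[K,\tilde A]-[Q,\tilde A]$, and the last term has rank less than $n/3$. By the Eckart–Young theorem, $2\|E\|\ge\|[E,\tilde A]\|\ge\gamma$. ∎

## B Limitation

We report no experiments, and our constants and logarithmic factors are large. The exponents in Theorem 2 and the $\epsilon^{-3}$ cost of a product are not claimed to be optimal. The error in Theorem 2 is absolute, and neither upper bound approximates the Laplacian of the kernel multiplicatively. Finally, the operators are randomized approximations. They preserve distinctions that the exact layer makes with a margin above the error, but not its exact Weisfeiler–Lehman power.
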